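# THE NUMBER OF BASES AND THE LIMITS OF SCENARIO APPROXIMATION FOR STOCHASTIC PROGRAMS WITH COMPLETE RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kolmogorov–Smirnov stability estimate of Römisch and Schultz [*SIAM J. Optim.*, 6 (1996), pp. 531–547] contains the number $\ell$ of bases needed to describe the second stage. We determine how much of this dependence is unavoidable. The random right-hand side has fixed dimension $s\ge2$ and a density on a cube that is bounded above and away from zero, and the recourse cost is comparable to a fixed norm. A set of $n$ weighted scenarios may be adapted to the distribution and to the second stage, but it has to serve all first-stage costs, with decisions in a smaller cube. Up to logarithmic factors, the best worst-case error of the optimal solutions is then $\min\{\ell/n,\ n^{-s/(2s-2)}\}$. The lower bound holds for a single continuous density and for small perturbations of simple recourse. The upper bound is attained with equal weights and rests on a Fourier estimate for support functions that does not depend on the number of facets. For $s\ge3$, the factor $\ell$ in the stability estimate itself is shown to be of optimal order.

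**Key words.** stochastic programs with recourse, subgradient distance, scenario generation, lower bounds, discrepancy

**AMS subject classifications.** 90C15, 90C31, 11K38

## 1. Introduction

We ask how accurately $n$ scenarios can reproduce the optimal solutions of a two-stage stochastic program, and how the answer depends on the size of the second stage. The program is

$$P(\mu)\qquad \min\{g(x)+Q_\mu(Ax):\ x\in C\},\tag{1.1}$$

where

$$Q_\mu(\zeta)=\int_{\mathbb R^s}Q(z-\zeta)\,\mu(dz),\qquad Q(t)=\min\{q^Tv:\ Wv=t,\ v\ge0\}.\tag{1.2}$$

Here $g$ is a finite convex function, $C$ is a nonempty closed convex set, and $Q$ is finite everywhere. All probability measures have finite first moments. We write $\psi(\mu)$ for the solution set and $d_H$ for the Hausdorff distance.

The space $\mathbb R^s$ splits into cones $B_1(\mathbb R^s_+),\dots,B_\ell(\mathbb R^s_+)$ on which $Q$ is linear, the $B_i$ being basis submatrices of $W$. Römisch and Schultz [15] bounded the distance between solution sets by a subgradient distance, and the latter by a sum of $\ell$ Kolmogorov–Smirnov distances. In the form used for their asymptotic analysis, the result reads

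$$d_H(\psi(\mu),\psi(\nu))\le \text{const}\cdot\ell\,\kappa(\mu,\nu),\qquad \kappa(\mu,\nu)=\max_{i\le \ell}\ \sup_{x\in\mathbb R^s}\big|(\mu-\nu)(x+B_i(\mathbb R^s_+))\big|.\tag{1.3}$$

It holds for small $\kappa$ if $g$ is convex quadratic, $C$ is polyhedral, $\psi(\mu)$ is nonempty and bounded, and $Q_\mu$ is strongly convex near $A(\psi(\mu))$.

Even for fixed $s$, the number $\ell$ can be arbitrarily large. We first show that the factor $\ell$ in (1.3) is of optimal order when $s\ge3$ (Proposition 2.6). This leaves a more substantial question. Scenarios designed for a given $W$ need not be judged through $\kappa$, and they might achieve an error close to $1/n$ regardless of $\ell$.

We answer this question for $Q$ comparable to a fixed norm and for densities on a cube that are bounded above and away from zero. We take $A=I$ and $C$ inside a smaller cube. The scenarios and their weights may depend on $\mu$, $q$, and $W$, but not on $g$ and $C$. Up to powers of $\log n$, and with constants depending only on $s$ and the stated bounds, the optimal worst-case error is

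$$\mathcal E(n,\ell)=\min\Big\{\frac{\ell}{n},\ n^{-\frac12-\frac1{2s-2}}\Big\}\tag{1.4}$$

(Theorems 3.1 and 4.1). For $s=2$ the number of bases is therefore immaterial. For $s\ge3$ every scenario generation method loses a factor $\ell$, until $\ell$ reaches $n^{(s-2)/(2s-2)}$. Further bases cost nothing, and the rate remains strictly better than that of Monte Carlo sampling.

Earlier work treats a fixed second stage. Empirical measures give the rate $n^{-1/2}$ [15, §3]. Quasi-Monte Carlo rules can approach the rate $n^{-1}$ for the objective under conditions on the dual polyhedron and on the effective dimension [7], [11]. Scenarios adapted to the problem are studied in [8]. The best bound we know for solutions under an arbitrary distribution comes from combining (1.3) with Nikolov's discrepancy estimate for polytopes [13] and the transference principle [1]. It is $O((\log n)^{s-1/2}/n)$, with an unspecified constant depending on $W$.

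Compared to that bound, we lose one logarithm but determine the dependence on $W$ from both sides. We are not aware of an earlier lower bound that grows with $\ell$. The limiting exponent in (1.4) also exceeds the exponent $\frac12+\frac1{2s}$ familiar from the discrepancy of half-spaces and balls [12]. The gain comes from using convexity and homogeneity of $Q$ together (Proposition 3.3).

Our lower bound compares a rich family of distributions with the roughly $n^{O(n)}$ distinguishable scenario sets. Ullrich [17] recently used such a count for the star discrepancy of the worst measure, where powers of $\log n$ are at stake. Here the count is applied to a polyhedral approximation of the Lorentz cone and yields a power of $n$. Other borrowed tools are credited where they enter.

## 2. Stability

Fix $s\ge2$ and $\rho>1$. The notation $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ and the word "constant" refer to positive constants depending only on $s$ and $\rho$, unless stated otherwise. The Euclidean norm is $|\cdot|$. Put

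$$Z=[-\tfrac12,\tfrac12]^s,\qquad V=[-\tfrac14,\tfrac14]^s,\qquad U=[-\tfrac18,\tfrac18]^s .$$

We use the following assumptions.

**(A1)** $\rho^{-1}\|t\|_1\le Q(t)\le\rho\|t\|_1$ for all $t\in\mathbb R^s$.

**(A2)** $\mathbb R^s$ is the union of at most $\ell$ basis cones $B_i(\mathbb R^s_+)$ with disjoint interiors, on each of which $Q$ is linear.

**(A3)** $\mu$ has a density that vanishes outside $Z$ and takes values in $[\rho^{-1},\rho]$ on $Z$.

By duality, $Q$ is the support function of $D=\{u:W^Tu\le q\}$, and (A1) says that $\rho^{-1}[-1,1]^s\subset D\subset\rho[-1,1]^s$. Simple recourse with unit costs has $Q=\|\cdot\|_1$ and $\ell=2^s$.

Strong convexity of $Q_\mu$ under hypotheses of this type is due to Schultz [16]. We need constants that are independent of $W$.

**LEMMA 2.1.** *Suppose* (A1) *and* (A3). *Then $\nabla Q_\mu$ exists and has Lipschitz constant $O(1)$ on $\mathbb R^s$, and $Q_\mu$ is strongly convex on $(-\frac38,\frac38)^s$ with modulus $\gtrsim1$.*

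*Proof.* Fix a unit vector $v$. For $y\perp v$, the second derivative of the convex function $\tau\mapsto Q(y+\tau v)$ is a nonnegative measure $m_y$ of mass $O(1)$. Hence the measure $m=\partial_v^2Q$ gives mass $O(1)$ to every translate of $Z$. With $r=1/16$ and $|y|\le r/(2\rho^2\sqrt s)$, (A1) yields

$$m_y([-r,r])\ge\frac{Q(y+rv)+Q(y-rv)-2Q(y)}r\ge\frac1\rho .$$

Thus $m(\{|t|\le1/8\})\gtrsim1$. If $p$ is the density of $\mu$, then $\partial_v^2Q_\mu(\zeta)=\int p(t+\zeta)\,m(dt)$ in the sense of distributions. This is nonnegative and $O(1)$ everywhere, and it is $\gtrsim1$ on $(-\frac38,\frac38)^s$. Since $v$ was arbitrary, both claims follow. □

By Lemma 2.1, the subgradient distance of [15] on a set $S\subset\mathbb R^s$ takes the form

$$d(\mu,\nu;S)=\sup\{|v-\nabla Q_\mu(x)|:\ x\in S,\ v\in\partial Q_\nu(x)\}.$$

The error that we want to make small is

$$\Delta(\mu,\nu)=\sup_{g,\,C}\ d_H(\psi(\mu),\psi(\nu)),$$

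where $A=I$, $g$ runs through the finite convex functions, and $C$ runs through the nonempty closed convex subsets of $V$.

**PROPOSITION 2.2.** *Suppose* (A1) *and* (A3). *Then, for all $\nu$,*

$$d(\mu,\nu;U)\lesssim\Delta(\mu,\nu)\lesssim d(\mu,\nu;V).$$

*The first inequality remains true if the supremum defining $\Delta$ is restricted to linear $g$ and $C=V$.*

*Proof.* By Lemma 2.1, $\psi(\mu)$ is a single point $x$. Let $x'\in\psi(\nu)$. The optimality conditions and the monotonicity of $\partial g+N_C$ provide $v\in\partial Q_\nu(x')$ with $\langle v-\nabla Q_\mu(x),x'-x\rangle\le0$. Therefore

$$|x'-x|^2\lesssim\langle\nabla Q_\mu(x')-\nabla Q_\mu(x),x'-x\rangle\le\langle\nabla Q_\mu(x')-v,x'-x\rangle,$$

which gives the second inequality.

Conversely, let $x'\in U$ and $v\in\partial Q_\nu(x')$. Choose $g=-\langle v,\cdot\rangle$ and $C=V$, so that $x'\in\psi(\nu)$. Let $\psi(\mu)=\{x\}$. If $x$ is interior to $V$, then $\nabla Q_\mu(x)=v$, and Lemma 2.1 gives $|v-\nabla Q_\mu(x')|\lesssim|x-x'|$. Otherwise $|x-x'|\ge1/8$, and the same estimate holds because all subgradients are $O(1)$. □

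*Remark* 2.3. Our lower bounds use linear costs and a box constraint, so they fall within the setting of [15, Theorem 2.4]. The upper bounds extend to a general matrix $A$ if $g$ is convex quadratic and $C$ is a polytope with $A(C)\subset V$. To see this, minimize first over $\{x\in C:Ax=\zeta\}$ and apply the argument above in the variable $\zeta$. As in the proof of that theorem, the Lipschitz continuity of the inner solution map then contributes a factor depending only on $g$, $C$, and $A$.

For $n\ge2$ let $\Gamma=n^{-1}\mathbb Z^s\cap[-4\sqrt s,4\sqrt s]^s$.

**LEMMA 2.4.** *Suppose* (A1) *and* (A3). *If $Q_\nu$ is differentiable at the points of $\Gamma$ and $|\nabla Q_\nu-\nabla Q_\mu|\le\delta$ there, then $d(\mu,\nu;V)\lesssim\delta+1/n$.*

*Proof.* Let $x\in V$, $v\in\partial Q_\nu(x)$, and $w=v-\nabla Q_\mu(x)\ne0$. Put $h=\sqrt s/n$ and choose $x'\in\Gamma$ within distance $h$ of $x+2hw/|w|$. By monotonicity of $\partial Q_\nu$ and Lemma 2.1,

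$$h|w|\le\langle w,x'-x\rangle\le\langle\nabla Q_\nu(x')-\nabla Q_\mu(x),x'-x\rangle\lesssim(\delta+h)h.\qquad\square$$

The next example supplies the second stages for our lower bounds.

*Example* 2.5. Let $s\ge3$, let $L\ge2$ be an even integer, and put $J=L^{s-2}$. Write $t=(a,y,b)\in\mathbb R\times\mathbb R^{s-2}\times\mathbb R$. For $\alpha\in\{0,\frac1L,\dots,1\}^{s-2}$ define

$$P_\alpha(y,b)=2\langle\alpha,y\rangle-|\alpha|^2b,\qquad P=\max_\alpha P_\alpha,$$

and set

$$Q(t)=\|t\|_1+\gamma\max\{a,P(y,b)\},\qquad\gamma=(1-\rho^{-1})/s.$$

This function is sublinear. It satisfies (A1) because $|\max\{a,P\}|\le s\|t\|_1$.

The function $P$ is a sum of $s-2$ functions of the pairs $(y_i,b)$, each with $L+1$ linear pieces. Cut every orthant according to these pieces, and then along $a=P$. This gives $O(J)$ pointed cones on which $Q$ is linear. Each is defined by $O(1)$ inequalities and can be triangulated into $O(1)$ simplicial cones. Take all their generators as the columns of $W$, and the values of $Q$ at the generators as the entries of $q$. The linear program in (1.2) has value at least $Q(t)$ by sublinearity, and a basis whose cone contains $t$ attains this value. Hence (A2) holds whenever

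$$\ell\ge c_1J,\tag{2.1}$$

with a constant $c_1$. Outside finitely many hyperplanes, $\partial Q/\partial a$ equals

$$K(t)=\operatorname{sgn}a+\gamma\,\mathbf 1\{a>P(y,b)\}.$$

We now place thin oscillating bumps across the walls $a=P_\alpha$. Their shapes are those used in the Fourier analysis of the light cone (cf. [18]).

Let $b_0=1/(8s)$ and $\varepsilon=b_0/(20s)$. Fix a real $C^\infty$ function $\varphi_0$ supported in $(0,0,b_0)+[-\varepsilon,\varepsilon]^s$ such that $\varphi=\partial_a^s\varphi_0$ satisfies $\int_{a>0}\varphi=1$. For $R\ge L^2$ put

$$\Phi_\alpha(t)=RJ\,\varphi\big(R(a-P_\alpha(y,b)),\ L(y-\alpha b),\ b\big),\qquad \Phi=\sum_\alpha\Phi_\alpha,\tag{2.2}$$

where the sum extends over the $2^{2-s}J$ grid points $\alpha\in[\frac12,1)^{s-2}$.

On the support of $\Phi_\alpha$ we have $b>0$ and $|y_i/b-\alpha_i|\le1/(2L)$ for all $i$. Since $P_\alpha=|y|^2/b-b|\alpha-y/b|^2$, it follows that $P=P_\alpha$ there. Moreover $\big|a-|\alpha|^2b\big|\le2s\varepsilon=b_0/10$, so the support lies in $V\cap\{a>0\}$. The substitution in (2.2) has Jacobian $RJ$. Consequently

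$$\operatorname{supp}\Phi\subset V,\qquad\int\Phi=0,\qquad\int K\Phi=2^{2-s}\gamma J.\tag{2.3}$$

Under (A1)–(A3), Proposition 2.2 and the gradient formula in the proof of [15, Corollary 2.5] give $\Delta\lesssim\ell\kappa$. In view of (2.1), the following result shows that this order in $\ell$ is optimal.

**PROPOSITION 2.6.** *Let $s\ge3$, let $\mu$ be uniform on $Z$, and take the recourse of Example* 2.5. *Then there is a measure $\nu\ne\mu$ satisfying* (A3) *such that $\Delta(\mu,\nu)\gtrsim J\,\kappa(\mu,\nu)$.*

*Proof.* Let $\nu$ have density $1+\eta\Phi$ on $Z$, where $R$ is chosen below and then $\eta>0$ is taken small enough for (A3). Evaluating $\partial(Q_\nu-Q_\mu)/\partial a$ at the origin, we obtain $\Delta(\mu,\nu)\gtrsim\eta J$ from (2.3) and Proposition 2.2.

Let $S$ be a translate of one of the basis cones. Integrate $\Phi_\alpha$ over $S$ along lines parallel to the $a$-axis. On each line, $\Phi_\alpha$ has integral zero, has $L_1$ norm $O(J)$, and vanishes unless $|a-P_\alpha|\le1/R$. A line therefore contributes only if this interval meets a bounding hyperplane of $S$ that is the graph of an affine function of $(y,b)$. Unless the linear part of that function is $P_\alpha$, the points $(y,b)$ concerned form a set of measure $O(1/R)$. Here the constant depends on $W$ but not on the translation.

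Since $S$ has $s$ bounding hyperplanes, at most $s$ indices $\alpha$ are exceptional. For these we use $\|\Phi_\alpha\|_{L_1}=\|\varphi\|_{L_1}$. For sufficiently large $R$ it follows that $|\int_S\Phi|\lesssim1$ for all $S$, that is, $\kappa(\mu,\nu)\lesssim\eta$. □

## 3. Upper bounds for scenario approximation

In this section we construct scenario sets that attain (1.4) up to logarithms. An *equal-weight measure* is one of the form $\frac1n\sum_{j=1}^n\delta_{z_j}$.

**THEOREM 3.1.** *Suppose* (A1) *and* (A3), *and let $n\ge2$.*

(a) *There is an equal-weight measure $\nu$ such that*

$$\Delta(\mu,\nu)\lesssim\begin{cases}n^{-s/(2s-2)}(\log n)^{1/2},& s\ge3,\\ n^{-1}(\log n)^{5/2},& s=2.\end{cases}$$

(b) *If* (A2) *also holds, there is an equal-weight measure $\nu$ with $\Delta(\mu,\nu)\lesssim\ell\,n^{-1}(\log n)^{s+1/2}$.*

We shall split $\nabla Q$ into a part whose Fourier transform has small mass and a part that is small in $L_2$. If $f(t)=\int e^{i\langle\xi,t\rangle}\pi(d\xi)$ for a complex measure $\pi$, let $\|f\|_{\mathcal A}$ be the total variation of $\pi$. For vector-valued $f$ take the maximum over the components. This norm is submultiplicative and does not increase under affine substitutions. For functions supported in a fixed ball, it is at most a constant times the $C^{s+1}$ norm. Let $\Omega$ be the ball of radius $5s$ about the origin, so that $Z-\Gamma\subset\Omega$.

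To smooth $Q$ without reference to its facets, we use

$$\Lambda(\theta)=\log\int_De^{\langle\theta,u\rangle}du,\qquad H(\theta)=\nabla^2\Lambda(\theta),\qquad|v|_\theta=\langle H(\theta)v,v\rangle^{1/2}.$$

Let $u_\theta$ be a random vector with density proportional to $e^{\langle\theta,u\rangle}$ on $D$. Its mean is $\nabla\Lambda(\theta)\in D$, and its covariance matrix is $H(\theta)$, which is positive definite.

Parts (i)–(iii) of the next lemma are familiar from the theory of the entropic barrier [4]. The interpretation of $\int\det H$ as a volume is used in [10]. We include the short proofs.

**LEMMA 3.2.** *Suppose* (A1). *Then the following hold.*

(i) $|\Lambda^{(j)}(\theta)[v_1,\dots,v_j]|\lesssim\prod_i|v_i|_\theta$ *for $2\le j\le s+3$.*

(ii) *There is a constant $\beta\in(0,1)$ such that $|\theta-\eta|_\eta\le\beta$ implies $\frac12|v|_\eta\le|v|_\theta\le2|v|_\eta$ for all $v$.*

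(iii) $0\le Q(\theta)-\langle\theta,\nabla\Lambda(\theta)\rangle\lesssim1$ *and* $|\theta|_\theta\lesssim1$.

(iv) $|v|\lesssim(1+|\theta|)\,|v|_\theta$.

(v) *For $r\ge0$,*

$$\int_{|\theta|\le r}\operatorname{tr}H(\theta)\,d\theta\lesssim r^{s-1},\qquad\int_{|\theta|\ge r}\det H(\theta)\,d\theta\lesssim\frac1{1+r}.$$

*Proof.* (i) The derivative is the joint cumulant of the variables $\langle v_i,u_\theta\rangle$. It is a fixed linear combination, over the partitions of $\{1,\dots,j\}$, of products of their centered mixed moments. A centered log-concave random variable $Y$ satisfies $\mathbf E|Y|^j\le c(j)(\mathbf EY^2)^{j/2}$ by Borell's inequality [3]. Hölder's inequality now gives (i).

(ii) Let $w=\theta-\eta\ne0$ and $\theta_\tau=\eta+\tau w$ for $0\le\tau\le1$. By (i) with $j=3$,

$$\Big|\frac d{d\tau}|w|_{\theta_\tau}^{-1}\Big|\lesssim1,\qquad\Big|\frac d{d\tau}\log|v|_{\theta_\tau}\Big|\lesssim|w|_{\theta_\tau}.$$

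For small $\beta$ the first inequality gives $|w|_{\theta_\tau}\le2\beta$, and the second then gives (ii).

(iii) The affine function $Y(u)=Q(\theta)-\langle\theta,u\rangle$ is nonnegative on $D$ and vanishes at some $u^*\in D$. The map $u\mapsto(u+u^*)/2$ sends $D$ into itself and halves $Y$. Hence $\int_De^{-Y/2}\le2^s\int_De^{-Y}$, that is, $\mathbf Ee^{Y(u_\theta)/2}\le2^s$. The two quantities in (iii) are the mean and the standard deviation of $Y(u_\theta)$.

(iv) Let $|v|=1$ and $\lambda=1/(2+|\theta|)$. The maps $u\mapsto u^\pm=(1-\lambda)u\pm\lambda v/\rho$ send $D$ into itself, have Jacobian at least $2^{-s}$, and change $\langle\theta,u\rangle$ by $O(1)$. Thus $\mathbf EF(u_\theta^\pm)\lesssim\mathbf EF(u_\theta)$ for every measurable $F\ge0$. For $F(u)=\langle v,u-\nabla\Lambda(\theta)\rangle^2$ we have $F(u^+)+F(u^-)\ge2\lambda^2/\rho^2$. Therefore $|v|_\theta\gtrsim\lambda$.

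(v) The first estimate follows from the divergence theorem, since $|\nabla\Lambda|\lesssim1$. As $\nabla\Lambda$ is injective, the second integral is the volume of $\nabla\Lambda(\{|\theta|\ge r\})\subset D$. Suppose that $|\theta|\ge r>0$ and $\nabla\Lambda(\theta)\in(1-\delta)D$ with $0<\delta<1$. Then

$$Q(\theta)-\langle\theta,\nabla\Lambda(\theta)\rangle\ge\delta Q(\theta)\ge\delta r/\rho,$$

so $\delta\lesssim1/r$ by (iii). For large $r$ the image thus lies in $D\setminus(1-c/r)D$ with a constant $c$, and this set has volume $O(1/r)$. For bounded $r$ we use $\operatorname{vol}D\lesssim1$. □

The following proposition is the main step. The exponent $(s-2)/2$, in place of $(s-1)/2$, is due to the thin boundary layer in (v). Its role resembles that of the cap coverings of Ewald, Larman, and Rogers [5].

**PROPOSITION 3.3.** *Suppose* (A1) *and let $R\ge2$. Then there is a smooth map $f:\mathbb R^s\to\mathbb R^s$ such that*

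$$|f|\lesssim1,\qquad\|\nabla Q-f\|_{L_2(\Omega)}\lesssim R^{-1/2},\qquad\|f\|_{\mathcal A}\lesssim\begin{cases}R^{(s-2)/2},&s\ge3,\\(\log R)^2,&s=2.\end{cases}$$

*Proof.* Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $\Omega$ and is supported in $2\Omega$. Put $f(t)=\chi(t)\nabla\Lambda(Rt)$. Then $|f|\lesssim1$.

Let $G(\theta)=H(\theta)\theta$ and $w(\theta)=(\operatorname{tr}H(\theta))^{1/2}$, so that $\frac d{dr}\nabla\Lambda(rt)=G(rt)/r$. The $j$th derivative of the $i$th component of $G$ is

$$\Lambda^{(j+2)}(\theta)[e_i,\theta,v_1,\dots,v_j]+j\,\Lambda^{(j+1)}(\theta)[e_i,v_1,\dots,v_j].$$

Since $|e_i|_\theta\le w(\theta)$, parts (i) and (iii) of Lemma 3.2 give

$$|G^{(j)}(\theta)[v_1,\dots,v_j]|\lesssim w(\theta)\,|v_1|_\theta\cdots|v_j|_\theta\qquad(0\le j\le s+1).\tag{3.1}$$

*The $L_2$ estimate.* By (iii), every accumulation point of $\nabla\Lambda(rt)$ as $r\to\infty$ maximizes $\langle t,\cdot\rangle$ over $D$. Hence $\nabla\Lambda(rt)\to\nabla Q(t)$ for almost all $t$. By (3.1) and (v),

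$$\int_\Omega|G(rt)|^2dt\lesssim r^{-s}\int_{r\Omega}\operatorname{tr}H\lesssim r^{-1}.$$

Minkowski's inequality yields $\|\nabla Q-f\|_{L_2(\Omega)}\lesssim\int_R^\infty r^{-3/2}dr\lesssim R^{-1/2}$.

*A partition of unity.* We use a continuous version of the usual construction for slowly varying metrics [9, §18.4]. Fix a smooth function $\chi_0$ with values in $[0,1]$ that equals $1$ for $|x|\le\beta/2$ and $0$ for $|x|\ge\beta$. Put

$$\chi^\eta(\theta)=\chi_0\big(H(\eta)^{1/2}(\theta-\eta)\big),\qquad\omega(d\eta)=(\det H(\eta))^{1/2}d\eta,\qquad\vartheta(\theta)=\int\chi^\eta(\theta)\,\omega(d\eta).$$

If $\theta\in\operatorname{supp}\chi^\eta$, then $|\theta-\eta|_\theta\le2\beta$ by (ii), and hence $|\eta|\lesssim1+|\theta|$ by (iv). Conversely, $|\theta-\eta|_\theta\le\beta/4$ implies $\chi^\eta(\theta)=1$. In both cases $|\cdot|_\eta$ and $|\cdot|_\theta$ agree within a factor $2$, so that $\det H(\eta)\asymp\det H(\theta)$ and $w(\eta)\asymp w(\theta)$. It follows that $\vartheta\asymp1$. Differentiation under the integral gives

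$$|\vartheta^{(j)}(\theta)[v_1,\dots,v_j]|\lesssim|v_1|_\theta\cdots|v_j|_\theta\qquad(j\le s+1).\tag{3.2}$$

By (iv), the function $\theta\mapsto\chi(\theta/r)$ satisfies the same derivative bounds for every $r\ge1$.

*The Fourier estimate.* For $r\ge1$ let $F_r(\theta)=\chi(\theta/r)G(\theta)$. Then

$$F_r=\int\frac{F_r\,\chi^\eta}{\vartheta}\ \omega(d\eta),$$

and the integrand vanishes identically unless $|\eta|\le cr$ for a constant $c$. In the coordinates $x=H(\eta)^{1/2}(\theta-\eta)$, the integrand is supported in the unit ball. By (3.1) and (3.2), its $C^{s+1}$ norm in these coordinates is $O(w(\eta))$. Affine invariance of $\|\cdot\|_{\mathcal A}$ therefore gives

$$\|F_r\|_{\mathcal A}\lesssim\int_{|\eta|\le cr}(\operatorname{tr}H(\eta))^{1/2}(\det H(\eta))^{1/2}\,d\eta .$$

By the Cauchy–Schwarz inequality and (v), the shell $2^j\le1+|\eta|<2^{j+1}$ contributes at most a constant times

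$$\big(2^{j(s-1)}\cdot2^{-j}\big)^{1/2}=2^{j(s-2)/2}.$$

Thus $\|F_r\|_{\mathcal A}\lesssim r^{(s-2)/2}$ for $s\ge3$, and $\|F_r\|_{\mathcal A}\lesssim\log(2r)$ for $s=2$. Finally,

$$f(t)=\chi(t)\nabla\Lambda(t)+\int_1^RF_r(rt)\,\frac{dr}r .$$

The first term has $C^{s+1}$ norm $O(1)$, by (i) and the boundedness of $D$. Integrating the bounds for $F_r$ completes the proof. □

To select the scenarios we use Banaszczyk's theorem [2]. It states that vectors of Euclidean norm at most $1/5$ have a signed sum in any given convex body of standard Gaussian measure at least $1/2$. Applied to an intersection of slabs, it has the following consequence. For vectors $v_1,\dots,v_m$ of norm at most $1$ and arbitrary vectors $w_1,\dots,w_k$ in a real Hilbert space, there are signs $\epsilon_j$ such that

$$\Big|\Big\langle w_i,\sum_j\epsilon_jv_j\Big\rangle\Big|\lesssim\|w_i\|\sqrt{\log(2k)}\qquad(i\le k).\tag{3.3}$$

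Repeated halving by means of (3.3) is a known way of building coresets [14]. The device of appending unit vectors to the $v_j$ appears in [6].

**LEMMA 3.4.** *Suppose* (A1) *and* (A3). *Let $n\ge2$ and $M,M'\ge1$, and let $f:\mathbb R^s\to\mathbb R^s$ satisfy*

$$\|f\|_{\mathcal A}\le M,\qquad\|\nabla Q-f\|_{L_2(\Omega)}\le Mn^{-1/2},\qquad|f|\le M'.$$

*Then there is an equal-weight measure $\nu$ with $\Delta(\mu,\nu)\lesssim(M\sqrt{\log n}+M'\log n)/n$.*

*Proof.* Put $h=\nabla Q-f$ and $\lambda=\log n$. For each of the $O(n^s)$ indices $\iota=(i,x)\in\{1,\dots,s\}\times\Gamma$, let $f_\iota(z)=f_i(z-x)$ and $h_\iota(z)=h_i(z-x)$. Note that $|h_\iota|\lesssim M'$.

Choose a probability measure $\pi$ such that $sM\pi$ dominates the variations of the measures representing $f_1,\dots,f_s$. Regard complex $L_2(\pi)$ as a real Hilbert space. Then $f_\iota(z)=\langle w_\iota,E(z)\rangle$, where $E(z)$ is the unit vector $\xi\mapsto e^{i\langle\xi,z\rangle}$ and $\|w_\iota\|\le sM$.

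By the law of large numbers there is, for some $k$, a list of $2^kn$ points of $Z$ on which all $h_\iota$ are defined and the averages of all $f_\iota+h_\iota$ and $h_\iota^2$ are within $1/n$ of their $\mu$-integrals. We halve this list $k$ times. When it has $m$ points, let $\sigma_m^2$ be the largest of the averages of the $h_\iota^2$. Initially $\sigma_{2^kn}\lesssim M/\sqrt n$.

Given $2m$ points $z_1,z_1',\dots,z_m,z_m'$, apply (3.3) in $L_2(\pi)\oplus\mathbb R^m$ to the vectors $v_j=\frac13(E(z_j)-E(z_j'),\,e_j)$ and the test vectors

$$(w_\iota,0),\qquad\big(0,(h_\iota(z_j)-h_\iota(z'_j))_j\big),\qquad\big(0,(h_\iota^2(z_j)-h^2_\iota(z'_j))_j\big).$$

Their norms are $O(M)$, $O(\sqrt m\,\sigma_{2m})$, and $O(M'\sqrt m\,\sigma_{2m})$, respectively. Keep $z_j$ if $\epsilon_j=1$, and $z_j'$ otherwise. The average of any function $F$ then changes by $\frac1{2m}\sum_j\epsilon_j(F(z_j)-F(z_j'))$.

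The third family of test vectors gives $\sigma_m^2\le\sigma_{2m}^2+O(M'\sigma_{2m}\sqrt{\lambda/m})$, and hence $\sigma_m\le\sigma_{2m}+O(M'\sqrt{\lambda/m})$. At all stages, therefore,

$$\sigma_m\lesssim(M+M'\sqrt\lambda)/\sqrt n .$$

By the first two families, the average of $f_\iota+h_\iota$ changes in one step by $O(\sqrt\lambda\,(M/m+\sigma_{2m}/\sqrt m))$. Summing over $m=n,2n,4n,\dots$, we find that the final list defines a measure $\nu$ with

$$\max_{x\in\Gamma}|\nabla Q_\nu(x)-\nabla Q_\mu(x)|\lesssim(M\sqrt\lambda+M'\lambda)/n .$$

Lemma 2.4 and Proposition 2.2 give the assertion. □

*Proof of Theorem* 3.1. (a) Use Proposition 3.3 with $R=2n^{1/(s-1)}$. Lemma 3.4 applies with $M'\asymp1$, and with $M\asymp n^{(s-2)/(2s-2)}$ for $s\ge3$ or $M\asymp(\log n)^2$ for $s=2$.

(b) Almost everywhere, $\nabla Q$ is a sum of at most $\ell$ terms of the form $u\prod_{j=1}^s\mathbf 1\{\langle v_j,t\rangle\ge0\}$, with $u\in D$ and unit vectors $v_j$. On $[-5s,5s]$, the indicator of $[0,\infty)$ agrees with a square wave of period $20s$, whose $k$th Fourier coefficient is $O(1/(1+|k|))$. The $n$th Fejér mean of this wave takes values in $[0,1]$, has $\mathcal A$-norm $O(\log n)$, and has $L_2$ error $O(n^{-1/2})$ over a period. Replace every indicator by this mean. The resulting $f$ satisfies the hypotheses of Lemma 3.4 with $M\asymp\ell(\log n)^s$ and $M'\asymp\ell$. □

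*Remark* 3.5. The proof of part (a) never uses that $D$ is a polytope. It applies to every sublinear $Q$ satisfying (A1), and so it covers conic second stages with that property.

## 4. Lower bounds for scenario approximation

We now show that Theorem 3.1 can be improved by at most a power of $\log n$, even if the weights are free and the scenarios may lie anywhere in $\mathbb R^s$.

**THEOREM 4.1.** *For every $s\ge2$ and $\rho>1$ there is a measure $\mu$ satisfying* (A3), *with a density that is continuous on $Z$, that has the following property. For all $n\ge2$ and $\ell\ge2^s$ there is a second stage $(q,W)$ satisfying* (A1) *and* (A2) *such that every probability measure $\nu$ supported on at most $n$ points admits a linear cost $g$ for which, with $A=I$ and $C=V$,*

$$d_H(\psi(\mu),\psi(\nu))\gtrsim(\log n)^{-4}\min\big\{\ell/n,\ n^{-s/(2s-2)}\big\}.$$

In the next three lemmas $s\ge3$, the recourse is that of Example 2.5, and $\Phi$ is given by (2.2) with $R\ge L^2$. We put

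$$N=RJ^2 .$$

Let $\|\cdot\|_2$ be the norm of $L_2(Z)$, and define

$$K_z(x)=\mathbf 1_U(x)K(z-x),\qquad T\nu=\int K_z\,\nu(dz),\qquad Tp=\int_ZK_z\,p(z)\,dz\quad(p\in L_2(Z)).$$

For finitely supported or absolutely continuous $\nu$ we have $T\nu=-\partial Q_\nu/\partial a$ almost everywhere on $U$. For such $\nu$, and $\mu$ satisfying (A3), it follows that

$$\|T\mu-T\nu\|_2\le d(\mu,\nu;U).\tag{4.1}$$

The first lemma expresses that the bumps on different walls occupy essentially different frequencies. This is where the restriction $R\ge L^2$ enters, and it is the source of the threshold in (1.4). We write $\hat\Phi(k)=\int\Phi(t)e^{-2\pi i\langle k,t\rangle}dt$ and $k=(k_1,k',k_s)\in\mathbb Z^s$.

**LEMMA 4.2.** *The Fourier coefficients of $\Phi$ satisfy*

$$|\hat\Phi(k)|\lesssim\min\{1,k_1^2/R^2\},\qquad\sum_k|\hat\Phi(k)|\lesssim N,\qquad\sum_k|k|\,|\hat\Phi(k)|^{1/2}\lesssim R^{2s}.$$

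*Proof.* A change of variables gives $\hat\Phi_\alpha(k)=\hat\varphi(\xi)$ with

$$\xi=(\xi_1,\xi',\xi_s)=\Big(\frac{k_1}R,\ \frac{k'+2k_1\alpha}L,\ k_s+\langle k',\alpha\rangle+k_1|\alpha|^2\Big).$$

Since $\varphi=\partial_a^s\varphi_0$, we have $|\hat\varphi(\xi)|\lesssim|\xi_1|^s(1+|\xi|)^{-j}$ for each fixed $j$.

If $k_1=0$, then $\hat\Phi(k)=0$. Otherwise put $u=|k_1|/R$, so that $|\hat\varphi(\xi)|\lesssim\min\{1,u^s\}(1+|\xi'|)^{-s}$. As $\alpha$ varies, $\xi'$ runs through distinct points of a shifted cubic lattice in $\mathbb R^{s-2}$ with spacing $2|k_1|/L^2\ge2u$. Hence $\sum_\alpha(1+|\xi'|)^{-s}\lesssim\max\{1,u^{2-s}\}$, and the first estimate follows.

For fixed $\alpha$, summation over $k_s$, then $k'$, then $k_1$ gives $\sum_k|\hat\Phi_\alpha(k)|\lesssim L^{s-2}R$. Summing over $\alpha$ proves the second estimate.

Finally, $|k|\lesssim R|\xi|$, so $|\hat\Phi(k)|\lesssim J(1+|k|/R)^{-2s-4}$. The third sum is therefore $O(J^{1/2}R^{s+1})$, and $J^{1/2}R^{s+1}\le R^{2s}$. □

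The functions $\phi_k(z)=\cos2\pi\langle k,z\rangle+\sin2\pi\langle k,z\rangle$, $k\in\mathbb Z^s$, form an orthonormal basis of real $L_2(Z)$. With independent standard normal variables $\zeta_k$, define

$$X=X_{L,R}=\sum_k|\hat\Phi(k)|^{1/2}\zeta_k\,\phi_k .$$

By Lemma 4.2, this series almost surely converges uniformly, and $\int_ZX=0$.

**LEMMA 4.3.** *We have $\mathbf E\sup_Z|X|\lesssim\sqrt{N\log R}$. Moreover, there is a constant $c_2$ such that, for every $F\in L_2(Z)$,*

$$\mathbf P\big(\|TX-F\|_2\le c_2J/\sqrt N\big)\le2e^{-c_2N}.$$

*Proof.* By Lemma 4.2, each $X(z)$ is centered Gaussian with variance $O(N)$, and the expected Lipschitz constant of $X$ is $O(R^{2s})$. The usual bound for the maximum of finitely many Gaussian variables, applied on a grid of mesh about $R^{-2s}$, gives the first claim.

Identify $Z$ with the torus. Let $S_1$ and $S_2$ be the real convolution operators on $L_2(Z)$ with multipliers $|\hat\Phi(k)|^{1/2}$ and $\hat\Phi(k)|\hat\Phi(k)|^{-1/2}$, the latter read as zero where $\hat\Phi(k)=0$. By Lemma 4.2, the operator norm of $S_1$ is $O(1)$, and the Hilbert–Schmidt norm of $S_2$ satisfies $\|S_2\|_{HS}\lesssim\sqrt N$.

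The operator $S_1S_2$ is convolution with the periodization of $\Phi$. This periodization agrees with $\Phi$ on $Z-U$, and $U+\operatorname{supp}\Phi\subset Z$. By (2.3),

$$\operatorname{tr}(S_2TS_1)=\operatorname{tr}(TS_1S_2)=\int_U\int_ZK(z-x)\Phi(z-x)\,dz\,dx\gtrsim J.\tag{4.2}$$

On each line parallel to the first axis, $K_z$ has variation $O(1)$. Parseval's identity in the other variables gives $\sum_{k',k_s}|\hat K_z(k)|^2\lesssim k_1^{-2}$ for $k_1\ne0$. Hence, by Lemma 4.2,

$$\|S_2T\|_{HS}^2=\int_Z\|S_2K_z\|_2^2\,dz\lesssim\sum_{k_1\ne0}\min\{k_1^{-2},R^{-2}\}\lesssim\frac1R.\tag{4.3}$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $TS_1$. Let $\Pi$ be the orthogonal projection onto the span of the first $m$ right singular vectors, and put

$$\tau^2=\sum_{i>m}\sigma_i^2=\|TS_1(I-\Pi)\|^2_{HS}.$$

Splitting the trace in (4.2) according to $I=\Pi+(I-\Pi)$ and using (4.3), we get

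$$J\lesssim\|S_2T\|_{HS}\|S_1\Pi\|_{HS}+\|S_2\|_{HS}\,\tau\lesssim\sqrt{m/R}+\sqrt N\,\tau .$$

Take $m=\lfloor cN\rfloor$, so that $\sqrt{m/R}\le\sqrt c\,J$. For a sufficiently small constant $c$ we obtain $\tau\gtrsim J/\sqrt N$.

Along the left singular vectors, $TX$ has independent centered Gaussian coordinates with variances $\sigma_i^2$. Put $\lambda=m/\tau^2$. Then $\sum_i\min\{1,\lambda\sigma_i^2\}\ge m$. Indeed, if $\lambda\sigma_{m+1}^2\ge1$, the first $m$ terms sum to $m$, and otherwise the remaining terms do.

For a standard normal $\zeta$ and any real $y$, we have $\mathbf Ee^{-\lambda(\sigma\zeta-y)^2}\le(1+2\lambda\sigma^2)^{-1/2}$. Since $\log(1+2u)\ge\min\{1,u\}$ for $u\ge0$, it follows that

$$\mathbf Ee^{-\lambda\|TX-F\|_2^2}\le\prod_i(1+2\lambda\sigma_i^2)^{-1/2}\le e^{-m/2}.$$

Markov's inequality now gives $\mathbf P(\|TX-F\|_2\le\tau/2)\le e^{-m/4}\le2e^{-cN/4}$. □

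**LEMMA 4.4.** *If $L\le n$, there is a finite set $\mathcal F_{L,n}\subset L_2(Z)$ with $\log|\mathcal F_{L,n}|\lesssim n\log n$ such that $\operatorname{dist}(T\nu,\mathcal F_{L,n})\le n^{-2}$ for every probability measure $\nu$ supported on at most $n$ points of $\mathbb R^s$.*

*Proof.* The value $K(t)$ is determined by the signs, in $\{-1,0,1\}$, of the $O(J)$ linear forms $a-P_\alpha$; note that $P_0=0$. Divide $U$ into congruent cubes of side $h$. Call $z$ and $z'$ equivalent if these signs agree at $z-x$ and $z'-x$ for every cube center $x$. The equivalence classes are the faces of an arrangement of $O(Jh^{-s})$ hyperplanes in $\mathbb R^s$, so there are $O((Jh^{-s})^s)$ of them.

For equivalent $z$ and $z'$, the functions $K_z$ and $K_{z'}$ agree on every small cube that avoids the $O(J)$ hyperplanes on which one of them may jump. Therefore $\|K_z-K_{z'}\|_2^2\lesssim Jh$. Since $J\le n^s$, we can choose $h\asymp n^{-s-4}$ so that $\|K_z-K_{z'}\|_2\le n^{-2}/2$.

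Replace each atom of $\nu$ by a fixed representative of its class, and round each weight down to a multiple of $n^{-3}/4$. As $|K|\le2$, these two steps change $T\nu$ by at most $n^{-2}$. There are $n^{O(n)}$ possible outcomes. □

*Proof of Theorem* 4.1. By Proposition 2.2 it suffices to prove the bound for $d(\mu,\nu;U)$.

First take simple recourse, $Q=\|\cdot\|_1$, and any $\mu$ satisfying (A3). Some open subinterval of $[-\frac18,\frac18]$ of length $1/(4n+4)$ contains the first coordinate of no atom of $\nu$. On it $\partial Q_\nu/\partial x_1$ is constant, whereas $\partial Q_\mu/\partial x_1$ increases at rate at least $2/\rho$. Hence $d(\mu,\nu;U)\gtrsim1/n$. This settles all cases in which $n\,\mathcal E(n,\ell)$ is bounded by a constant. We may therefore assume that $s\ge3$ and that $n$ and $\ell$ exceed suitable constants.

*The density.* Take independent fields $X_{L,R}$ for all $L=2^i$ and $R=2^j$ with $1\le i\le j/2$. On $Z$ put

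$$p=1+\eta\sum_{i,j}j^{-3}N_{L,R}^{-1/2}X_{L,R},\qquad N_{L,R}=RL^{2s-4}.$$

By Lemma 4.3, the sum of the supremum norms of the random terms has expectation $O(\eta\sum_jj^{-3/2})$. In particular, the series almost surely converges uniformly. Fix the constant $\eta$ so that this sum of norms is at most $1-\rho^{-1}$ with probability at least $1/2$. On that event, $p$ is a continuous probability density on $Z$ that satisfies (A3).

*Avoiding all scenario sets.* Call $(n,L)$ admissible if $L\ge2$ is a power of two and $L^{2s-2}\le n$. For such a pair let $R=2^j$ be the least power of two with $N=RJ^2\ge c_3n\log n$, where the constant $c_3\ge2$ is chosen below. Then

$$R\ge n/J^2\ge L^2,\qquad N\lesssim n\log n,\qquad j\lesssim\log n .$$

In particular, $X_{L,R}$ occurs in $p$. Let $T$ be the operator belonging to $L$, and put

$$\delta=c_2\,\eta\,j^{-3}\frac JN\gtrsim\frac J{n(\log n)^4}.$$

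Condition on all fields other than $X_{L,R}$, and apply Lemma 4.3 once for each element of $\mathcal F_{L,n}$. This gives

$$\mathbf P\big(\operatorname{dist}(Tp,\mathcal F_{L,n})\le\delta\big)\le2\,|\mathcal F_{L,n}|\,e^{-c_2N}.$$

By Lemma 4.4, the right-hand side is at most $16^{-n}$ if $c_3$ is large enough. The sum over all admissible pairs is then at most $\sum_{n\ge2}n16^{-n}<1/2$.

Consequently, some realization of $p$ is continuous, satisfies (A3), and has $\operatorname{dist}(Tp,\mathcal F_{L,n})>\delta$ for all admissible pairs simultaneously. Let $\mu$ have this density. For every admissible pair with $n$ large, and every $\nu$ supported on at most $n$ points, (4.1) and Lemma 4.4 give

$$d(\mu,\nu;U)\ge\delta-n^{-2}\gtrsim\frac J{n(\log n)^4}.\tag{4.4}$$

*The second stage.* Given $n$ and $\ell$, let $L$ be the largest power of two with $c_1L^{s-2}\le\ell$ and $L^{2s-2}\le n$. Then $(n,L)$ is admissible, and Example 2.5 satisfies (A2) by (2.1). By maximality,

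$$J\gtrsim\min\{\ell,\ n^{(s-2)/(2s-2)}\}=n\,\mathcal E(n,\ell).$$

Inserting this in (4.4) completes the proof. □

*Remark* 4.5. Under (A1)–(A3), the number of scenarios needed in the worst case to ensure $\Delta\le\varepsilon$ is thus $\min\{\ell/\varepsilon,\ \varepsilon^{-2+2/s}\}$, up to powers of $\log(1/\varepsilon)$. Since $\rho>1$ is arbitrary, this order already occurs arbitrarily close to simple recourse and to the uniform distribution, with constants depending on the closeness.

*Remark* 4.6. We have not determined the exact powers of $\log n$ or the dependence of the constants on $s$. The density in Theorem 4.1 is only shown to be continuous. We leave open whether a rate better than (1.4) is possible for smooth densities.

## REFERENCES

[1] C. Aistleitner, D. Bilyk, and A. Nikolov, *Tusnády's problem, the transference principle, and non-uniform QMC sampling*, arXiv:1703.06127, 2017.

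[2] W. Banaszczyk, *Balancing vectors and Gaussian measures of n-dimensional convex bodies*, Random Structures Algorithms, 12 (1998), pp. 351–360.

[3] C. Borell, *Convex measures on locally convex spaces*, Ark. Mat., 12 (1974), pp. 239–252.

[4] S. Bubeck and R. Eldan, *The entropic barrier: A simple and optimal universal self-concordant barrier*, arXiv:1412.1587, 2014.

[5] G. Ewald, D. G. Larman, and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika, 17 (1970), pp. 1–20.

[6] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang, *Balancing covariates in randomized experiments with the Gram–Schmidt walk design*, J. Amer. Statist. Assoc., 119 (2024), pp. 2934–2946.

[7] H. Heitsch, H. Leövey, and W. Römisch, *Are quasi-Monte Carlo algorithms efficient for two-stage stochastic programs?*, Comput. Optim. Appl., 65 (2016), pp. 567–603.

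[8] R. Henrion and W. Römisch, *Problem-based optimal scenario generation and reduction in stochastic programming*, Math. Program., 191 (2022), pp. 183–205.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators* III, Springer-Verlag, Berlin, 1985.

[10] B. Klartag, *On convex perturbations with a bounded isotropic constant*, Geom. Funct. Anal., 16 (2006), pp. 1274–1290.

[11] H. Leövey and W. Römisch, *Quasi-Monte Carlo methods for linear two-stage stochastic programming problems*, Math. Program., 151 (2015), pp. 315–345.

[12] J. Matoušek, *Geometric Discrepancy*, Springer-Verlag, Berlin, 1999.

[13] A. Nikolov, *Tighter bounds for the discrepancy of boxes and polytopes*, Mathematika, 63 (2017), pp. 1091–1113.

[14] J. M. Phillips and W. M. Tai, *Near-optimal coresets of kernel density estimates*, Discrete Comput. Geom., 63 (2020), pp. 867–887.

[15] W. Römisch and R. Schultz, *Lipschitz stability for stochastic programs with complete recourse*, SIAM J. Optim., 6 (1996), pp. 531–547.

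[16] R. Schultz, *Strong convexity in stochastic programs with complete recourse*, J. Comput. Appl. Math., 56 (1994), pp. 3–22.

[17] M. Ullrich, *Discrepancy and numerical integration for the worst measure*, arXiv:2611.37951, 2026.

[18] T. Wolff, *Local smoothing type estimates on $L^p$ for large $p$*, Geom. Funct. Anal., 10 (2000), pp. 1237–1288.
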